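# Optimal Utility for Differentially Private Federated Learning in Interpolation Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal utility of differentially private federated learning for smooth, convex, interpolating losses in high dimension. Let $U$ denote the utility of DP-SGD. Fukami, Murata and Niwa (2025) bound the loss on a $q$-fraction of the records by eight terms. Their exponents in $U$ start at $10/9$, and their coefficients depend on quantile-mean ratios of the gradient norms. We prove the bound $O(\kappa U^2)$, where the explicit factor $\kappa$ exceeds neither the coefficient of their last term nor $1/(1-q)$. A normalized gradient method attains it without knowing the ratios or the smoothness constant. An accelerated method attains it in $\lceil 1/(\sqrt\kappa U)\rceil$ rounds. We prove a matching lower bound for any number of clients and for fully interactive protocols.

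## 1 Introduction

In federated learning, $P$ clients with $m$ records each train a model in $\mathbb R^d$ by exchanging messages with a server. When the server is not trusted, the messages themselves must satisfy Differential Privacy (DP). For convex Lipschitz losses, DP-SGD then has excess loss of order $U=\widetilde\Theta(\sqrt d/(m\sqrt P\varepsilon))$.

Large models often fit all records at once. Per-sample gradients then vanish near the optimum, so less noise should be needed to hide them. Fukami et al. (2025) exploit this with an adaptive clipping radius. Let $f_q$ be the average loss on the best $q$-fraction of the records. Suppose that, along the iterates, the $q$-quantile and the maximum of the squared gradient norms are at most $s$ and $t$ times their mean. With the other problem constants of order one, their Corollary 1 gives

$$
f_q(x^{\rm out})\le \widetilde O\left(\sqrt{1\vee \frac s\tau}\left(\frac{\tau^{4/9}}{d^{2/9}}U^{10/9}+\cdots+\sqrt{t\tau}\,U^2\right)\right).\tag{1}
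$$

Here $\tau\in[1,t]$ is a tuning parameter, and the dots stand for six further terms. No lower bound accompanies (1). This paper finds the best guarantee that can be given in terms of $q$, $s$ and $t$.

**Main Contributions**

For $q\in[1/2,1]$ and $1\le s\le t$, define

$$
\omega:=\begin{cases}2s&\text{if }(1-q)t\le 1/2,\\ 1/(1-q)&\text{otherwise,}\end{cases}
\qquad \kappa=\kappa(q,s,t):=\omega\wedge\sqrt{st}.\tag{2}
$$

Write $U=\sqrt d/N$, so that $N$ is the effective sample size.

- **Upper bound.** We achieve $f_q(x^{\rm out})=O(U\wedge\kappa U^2)$ (Theorem 2). The first seven terms of (1) disappear, and the last coefficient, which is at least $\sqrt{st}$, becomes $\kappa$. The ratios matter only at the output. For fixed $q<1$, the rate is $O(U^2)$ with no assumption on them.
- **Communication.** The utility $\alpha=O(\kappa U^2)$ can be reached in $O(\alpha^{-1/2})$ rounds (Theorem 3). The convergence bound behind (1) needs $\widetilde\Omega(1/\alpha)$ rounds for utility $\alpha$.
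- **Lower bound.** Every private protocol has utility $\Omega(\kappa U^2)$ when $t\le 1/U$ and $N\le c\,\omega d$, for an absolute constant $c$ (Theorem 4). The second condition holds whenever there are at most $cd$ records. For one client, it is sharp up to a logarithm (Proposition 3).

**Related Works**

The closest work is Fukami et al. (2025), from which we take the setting, the ratios and the trimmed objective. Asi et al. (2022) show that interpolation alone gives no gain under pure DP, or under approximate DP in one dimension. Their faster rates need growth conditions, which we do not assume. Our second algorithm borrows their use of Lipschitz extensions. Private linear programming (Kaplan et al., 2024; Ene et al., 2025) satisfies all but $\mathrm{poly}(d)$ constraints, which gives no guarantee with fewer than $d$ records.

Normalizing gradients is an established way to bound sensitivity (Das et al., 2021; Bu et al., 2022; Yang et al., 2022). Das et al. (2021) bound a truncated surrogate of the loss for smooth convex federated problems. Das et al. (2023) show that small clipping radii improve the constant in the $O(U)$ rate under interpolation. Our descent argument is of the same standard kind. What is new in our upper bounds is the sharp conversion of a surrogate into a bound on $f_q$.

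Lowy & Razaviyayn (2023) prove lower bounds without a trusted server for general convex losses. Our information bound adapts the Fisher information arguments of Barnes et al. (2020) and Cai et al. (2024). It uses the known conditional independence of clients given a public transcript (see, e.g., Liu et al., 2026). The passage to mutual information follows Aras et al. (2019). Our contribution here is a family of interpolating instances on which the ratios stay controlled at every point that a private protocol can find.

## 2 Notation and Problem Settings

**Notation.** The norm is Euclidean, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. The map $\mathrm{Clip}(\cdot,C)$ is the projection onto the centered ball of radius $C$. We write $\mathcal B=\{x:\|x\|\le B\}$.

**Objective Function.** Client $p$ holds a dataset $D_p$ of $m$ records. Equal sizes are also assumed in (1). The pooled dataset $D$ has $n=Pm$ records, and $\operatorname{avg}$ denotes the average over $z\in D$. Record $z$ has loss $\ell_z$ and gradient norm $g_z(x)=\|\nabla\ell_z(x)\|$. Put

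$$
f_q(x):=\min_{D'\subset D,\ |D'|\ge qn}\ \frac1{|D'|}\sum_{z\in D'}\ell_z(x).
$$

Thus $f_1$ is the usual empirical loss.

**Differential Privacy Constraint.** A protocol has finitely many rounds. Each message of a client depends on its data, its own random coins and the earlier messages. The transcript $\Pi$ consists of all messages and the server's coins. It must be private with respect to replacing any one record.

We say that a mechanism is $\rho$-zCDP if it is $(a,a\rho)$-Rényi DP for every $a>1$. We set

$$
N:=m\sqrt{P\rho},\qquad U:=\sqrt d/N .
$$

**Definition 1** (Quantile-mean ratio; Fukami et al., 2025). *Let $Q_q(x)$ be the $\lceil qn\rceil$-th smallest of the numbers $g_z(x)$. Let $\tau_q(x):=Q_q(x)^2/\operatorname{avg}g_z(x)^2$, taken to be $1$ if all gradients vanish.*

We call $x$ **$(q,s,t)$-regular** if $\tau_q(x)\le s$ and $\tau_1(x)\le t$. Throughout, $q\in[1/2,1]$ and $1\le s\le t$. Every point is $(q,n,n)$-regular. From (2),

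$$
2\le\omega\le 2t,\qquad 1\le\kappa\le t,\qquad \kappa\le\omega\le 1/(1-q).\tag{3}
$$

The assumptions are those under which (1) was proved.

**Assumption 1** (Convexity). *Each $\ell_z$ is convex on $\mathbb R^d$.*

**Assumption 2** (Interpolation). *Each $\ell_z$ is nonnegative, and some $x_*\in\mathcal B$ has $\ell_z(x_*)=0$ for all $z\in D$.*

**Assumption 3** (Lipschitzness). *Each $\ell_z$ is $G$-Lipschitz.*

**Assumption 4** (Smoothness). *Each $\nabla\ell_z$ is $L$-Lipschitz.*

Our upper bounds allow $G=\infty$. On $\mathcal B$ we always have $g_z\le\bar G:=G\wedge 2LB$.

## 3 Approach and Proposed Algorithms

### 3.1 Review of AdaptDP-FedAvg

The algorithm of Fukami et al. (2025) sets its clipping radius from a noisy estimate of $\operatorname{avg}g_z^2$. It adds an offset to cover the estimation error. This offset does not shrink with the loss, and the second term of their convergence bound is proportional to it.

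### 3.2 Our Approach

We avoid estimating the gradient scale. Define

$$
u_z:=\frac{\nabla\ell_z}{g_z},\qquad \psi_z:=\frac{\ell_z}{g_z},\qquad \Psi:=\operatorname{avg}\psi_z ,
$$

with $u_z=0$ and $\psi_z=0$ where $g_z=0$. Convexity gives $\ell_z(x)\le\langle\nabla\ell_z(x),x-x_*\rangle$. Smoothness and nonnegativity give $g_z^2\le2L\ell_z$. Hence

$$
0\le\psi_z(x)\le\langle u_z(x),x-x_*\rangle,\qquad g_z\le 2L\psi_z,\qquad \ell_z=g_z\psi_z.\tag{4}
$$

By the first relation, noisy descent along $\operatorname{avg}u_z$ makes $\Psi$ of order $U$. By the second, the mean gradient norm is then of order $U$ as well. The loss is the product of these two small quantities. The factor $\kappa$ is the cost of passing from the mean gradient norm to its quantile.

### 3.3 Proposed Algorithms

Let $h$ be a vector-valued function of a record. In the operation $\mathrm{Agg}(h;\sigma)$, client $p$ sends

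$$
\frac1m\sum_{z\in D_p}\mathrm{Clip}(h(z),1)+\mathcal N(0,P\sigma^2I),
$$

and the server averages the messages. If $\|h\|\le1$, the result is $\operatorname{avg}h(z)+\mathcal N(0,\sigma^2I)$.

**Algorithm 1** (NormDP-Fed). Input: $B$, $\rho$ and a failure probability $\beta\in(0,1)$.

1. Set $\Lambda=\lceil\log(4/\beta)\rceil$, $U_\beta=(\sqrt d+\Lambda)/N$, $R=\lceil U_\beta^{-2}\rceil$, $\eta=B/(5RU_\beta)$ and $x_1=0$.
2. For $r=1,\dots,R$, compute $v_r=\mathrm{Agg}(z\mapsto u_z(x_r);\,2\sqrt R/N)$ and $x_{r+1}=\mathrm{Clip}(x_r-\eta v_r,B)$.
3. Draw $r_1,\dots,r_\Lambda$ independently and uniformly from $\{1,\dots,R\}$.
4. Compute $\widehat\Psi_j=2B\,\mathrm{Agg}(z\mapsto\psi_z(x_{r_j})/(2B);\,2\sqrt\Lambda/N)$ for each $j$.
5. Return the point $x_{r_j}$ with the smallest $\widehat\Psi_j$.

The second algorithm uses the Lipschitz extension $\ell_z^C(x):=\inf_v\{\ell_z(v)+C\|x-v\|\}$. It also uses the accelerated method AC-SA of Lan (2012), whose absolute constant $c_{\rm A}$ is specified in Lemma 3.

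**Algorithm 2** (AccDP-Fed). Input: $B$, $L$, $\rho$ and $\kappa$.

1. Set $C=60c_{\rm A}\kappa LBU$ and $R=\lceil1/(\sqrt\kappa U)\rceil$.
2. Run $R$ steps of AC-SA on $F=\operatorname{avg}\ell_z^C$ over $\mathcal B$. Answer a gradient query at $x$ with $C\,\mathrm{Agg}(z\mapsto\nabla\ell^C_z(x)/C;\,\sqrt{2R}/N)$.
3. Return the output of AC-SA.

**Remark 1** (Costs and hyperparameters). Both algorithms use full local batches. Algorithm 1 needs none of $L,G,q,s,t$. Algorithm 2 saves rounds, but it needs $L$ and $\kappa$, and it solves a local convex problem for each record with $g_z(x)>C$.

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 DP Guarantee Analysis

**Theorem 1** (Privacy). *In both algorithms, the messages of each client are $\rho$-zCDP, whatever the other parties do and whether or not the data interpolate. If $\varepsilon\le\log(1/\delta)$, the choice $\rho=\varepsilon^2/(9\log(1/\delta))$ gives $(\varepsilon,\delta)$-DP.*

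### 4.2 Utility Analysis

The ratios enter the upper bounds only through the following inequalities.

**Proposition 1** (Quantile bound). *At a $(q,s,t)$-regular point, $Q=Q_q(x)$ satisfies*

$$
Q^2\le\omega\operatorname{avg}(g_z\wedge Q)^2\qquad\text{and}\qquad Q^2\le\kappa\operatorname{avg}\big[g_z\,(g_z\wedge Q)\big].
$$

**Proposition 2** (Surrogate bound). *Under Assumptions 1, 2 and 4, Algorithm 1 satisfies $\Psi(x^{\rm out})\le48BU_\beta$ with probability at least $1-\beta$.*

**Theorem 2** (Utility bound). *Under Assumptions 1–4, the following holds for Algorithm 1 with probability at least $1-\beta$. For every $(q,s,t)$ such that $x^{\rm out}$ is $(q,s,t)$-regular,*

$$
f_q(x^{\rm out})\le\min\big\{96\,\bar GB\,U_\beta,\ \ 96^2\,\kappa\,LB^2U_\beta^2\big\}.
$$

*In particular, $f_1(x^{\rm out})=O(\tau_1(x^{\rm out})LB^2U_\beta^2)$, and $f_q(x^{\rm out})=O(LB^2U_\beta^2/(1-q))$ for all $q<1$.*

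**Theorem 3** (Fewer rounds). *Under Assumptions 1, 2 and 4, run Algorithm 2 with $\kappa=\kappa(q,s,t)$. With probability at least $0.9$, the following holds: if $x^{\rm out}$ is $(q,s,t)$-regular, then $f_q(x^{\rm out})=O(\kappa LB^2U^2)$.*

**Remark 2** (Comparison with the previous bound). For the same values of $s$ and $t$, Theorem 2 is at most the last term of (1), up to constants and logarithms. It is polynomially smaller than (1) in two situations.

- With constant ratios, the first term of (1) is $d^{1/3}N^{-10/9}$. This dominates our $d/N^2$ once $N\gg d^{3/4}$. At $N=\Theta(d)$, the bound improves from $d^{-7/9}$ to $d^{-1}$.
- With fixed $q<1$, the bound (1) grows at least as $\sqrt t$, and $t$ can be as large as $n$. Our bound does not depend on $t$.

Theorem 2 uses convexity only through (4), so it also covers losses that are star-convex about $x_*$.

### 4.3 Lower Bound Analysis

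In (1), the ratios are maximized over the iterates. The lower bound therefore controls them at all iterates simultaneously.

**Theorem 4** (Lower bound). *There are absolute constants $c,c'>0$ with the following property. Let $P,m\ge1$, $\rho\le1$, $t\le1/U$ and $N\le c\,\omega d$. Then there is a distribution over datasets, each satisfying Assumptions 1–4 with $G=LB$, for which the following holds.*

*Take any protocol whose transcript is $\rho$-zCDP, or is $(\varepsilon,\delta)$-DP with $\varepsilon=\sqrt\rho$ and $\delta\le n^{-2}$. Let $x_1,\dots,x_R\in\mathbb R^d$ be computed from the transcript, with $R\le e^{d/200}$. With probability at least $0.9$, every $x_r$ is $(q,6s,6t)$-regular and satisfies*

$$
f_q(x_r)\ge c'\kappa LB^2U^2 .
$$

**Remark 3** (Tightness). Under zCDP, Theorems 2 and 4 differ only by constant factors in the utility and in $(s,t)$. We have $\kappa(q,6s,6t)\le6\kappa(q,s,t)$ unless $s<t$ and $1/12<(1-q)t\le1/2$, which is where the two cases of (2) meet. Under $(\varepsilon,\delta)$-DP, there is a further factor $\log(1/\delta)$.

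For the full loss, apply Theorem 4 with both ratio bounds equal to $t\wedge U^{-1}$. This shows that $LB^2\min\{U,tU^2\}$ is the optimal rate.

Without any condition on the ratios, we obtain an ordinary minimax statement.

**Corollary 1** (Minimax trimmed loss). *Let $\rho\le1$, $G=LB$, $d\ge1/(4c^2)$, $N\ge\sqrt d$ and $(1-q)N\le cd$. Consider $\rho$-zCDP protocols and datasets satisfying Assumptions 1–4. The best bound on $f_q(x^{\rm out})$ that can be guaranteed with probability $1/2$ on every dataset is*

$$
\Theta\left(LB^2\min\left\{U,\ \frac{U^2}{1-q}\right\}\right).
$$

Two features of Theorem 4 cannot be removed: the condition $N\le c\,\omega d$, and the fact that the ratios are bounded only at the computed points. The mechanisms that show this are not computationally efficient.

**Proposition 3** (Limits of the lower bound). *Let $P=1$, and let Assumptions 1, 2 and 4 hold.*

*(a) There is an $(\varepsilon,0)$-DP mechanism for which, with probability at least $1-e^{-n\varepsilon/(8\omega)}$, the following holds: if $x^{\rm out}$ is $(q,s,t)$-regular, then $f_q(x^{\rm out})\le12LB^2e^{-n\varepsilon/(8\omega d)}$.*

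*(b) Let $n>2t\log(1/(\delta\beta))/\varepsilon$. There is an $(\varepsilon,\delta)$-DP mechanism that returns an exact minimizer with probability at least $1-\beta$ whenever $\tau_1\le t$ on all of $\mathcal B$.*

## 5 Conclusion

In high dimension, the optimal utility under interpolation is $\kappa LB^2U^2$, and a normalized gradient method attains it without tuning to the ratios. We have not determined the optimal rate for several clients when $N\gg\omega d$. We have also not determined it when $q<1$ and $s<1/U<t$. Under approximate DP, a factor $\log(1/\delta)$ separates the bounds. The constants are not optimized, and we report no experiments.

## A Preliminary

**Lemma 1** (Mironov, 2017). *Adding $\mathcal N(0,vI)$ to a function of sensitivity $\Delta$ is $\Delta^2/(2v)$-zCDP. The parameters add under adaptive composition. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

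**Lemma 2** (Gaussian concentration). *Each of the following holds with probability at least $1-e^{-\Lambda}$.*

*(a) A $\chi^2_k$ variable is at most $2k+3\Lambda$ (Laurent & Massart, 2000).*

*(b) Let the $\xi_r\sim\mathcal N(0,\sigma^2I)$ be independent, and let the $w_r$ be predictable with $\|w_r\|\le W$. Then $\sum_{r\le R}\langle\xi_r,w_r\rangle\le W\sigma\sqrt{2R\Lambda}$.*

**Lemma 3** (Lan, 2012). *Let $F$ be convex and $L$-smooth. Suppose the gradient estimates are conditionally unbiased, with mean squared error at most $\varsigma^2$. After $R$ queries, AC-SA returns $x\in\mathcal B$ with*

$$
\mathbb EF(x)-\min_{\mathcal B}F\le c_{\rm A}\big(LB^2/R^2+\varsigma B/\sqrt R\big),
$$

*where $c_{\rm A}\ge1$ is an absolute constant.*

**Lemma 4** (Log-Sobolev inequality). *Let $\theta$ be uniform on a cube $[-A,A]^k$, and let $h\ge0$ be $C^1$. Then*

$$
\mathbb E[h\log(h/\mathbb Eh)]\le\tfrac{A^2}2\,\mathbb E\big[\|\nabla h\|^2/h\big].
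$$

This follows from the Gaussian inequality of Gross (1975), because $\theta$ is an $A$-Lipschitz image of a standard Gaussian vector.

**Lemma 5** (Fano's inequality). *Suppose an event has probability at most $e^{-K}$ under the product of the marginals of $\theta$ and $\Pi$. Then its probability under their joint law is at most $(I(\theta;\Pi)+\log2)/K$.*

**Lemma 6** (Thakurta & Smith, 2013). *For any function $Z$ of the dataset, there is an $(\varepsilon,\delta)$-DP mechanism with the following property. It outputs $Z(D)$ with probability at least $1-\beta$ whenever replacing up to $\log(1/(\delta\beta))/\varepsilon$ records of $D$ cannot change $Z$.*

## B DP Guarantee Analysis

**Proof of Theorem 1.** A client's average in $\mathrm{Agg}(h;\sigma)$ has sensitivity $2/m$. By Lemma 1, one call costs $2/(Pm^2\sigma^2)=2\rho/(N^2\sigma^2)$. Steps 2 and 4 of Algorithm 1 therefore cost $\rho/2$ each, and Algorithm 2 costs $\rho$. For the stated value of $\rho$, we have $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon/9+2\varepsilon/3\le\varepsilon$. ∎

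## C Utility Analysis

### C.1 Proof of Proposition 1

We may assume $Q>0$. Let $V=\operatorname{avg}g_z^2$ and $M=\max_zg_z$. Regularity means $Q^2\le sV$ and $M^2\le tV$.

At least $(1-q)n$ records have $g_z\ge Q$. Hence $\operatorname{avg}(g_z\wedge Q)^2\ge(1-q)Q^2$, which is the first inequality when $(1-q)t>1/2$.

Now suppose $(1-q)t\le1/2$. At most $(1-q)n$ records have $g_z>Q$, and they contribute at most $(1-q)M^2\le V/2$ to $V$. Hence $\operatorname{avg}(g_z\wedge Q)^2\ge V/2\ge Q^2/(2s)$. This completes the proof of the first inequality.

The first inequality gives $\operatorname{avg}[g_z(g_z\wedge Q)]\ge Q^2/\omega$. Moreover, $g_z\wedge Q\ge g_zQ/M$, so

$$
\operatorname{avg}[g_z(g_z\wedge Q)]\ge\frac{QV}M\ge Q\sqrt{V/t}\ge\frac{Q^2}{\sqrt{st}}.
$$

Together, these two bounds give the second inequality. ∎

### C.2 Proof of Proposition 2

Write $v_r=\operatorname{avg}u_z(x_r)+\xi_r$, where $\xi_r\sim\mathcal N(0,\sigma^2I)$ and $\sigma^2=4R/N^2$. Projection does not increase the distance to $x_*$. Expanding $\|x_r-\eta v_r-x_*\|^2$ and summing over $r$ therefore gives

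$$
\sum_r\langle v_r,x_r-x_*\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_r\|v_r\|^2 .
$$

By (4) and $\|v_r\|^2\le2+2\|\xi_r\|^2$,

$$
\frac1R\sum_r\Psi(x_r)\le\frac{B^2}{2\eta R}+\eta+\frac\eta R\sum_r\|\xi_r\|^2+\frac1R\sum_r\langle\xi_r,x_*-x_r\rangle .
$$

By Lemma 2, with probability at least $1-2e^{-\Lambda}$,

$$
\frac1R\sum_r\|\xi_r\|^2\le\sigma^2(2d+3\Lambda)\le12RU_\beta^2,\qquad
\frac1R\sum_r\langle\xi_r,x_*-x_r\rangle\le4\sqrt2\,BU_\beta .
$$

Since $1\le RU_\beta^2$, the average of $\Psi(x_r)$ is then at most $(5/2+13/5+4\sqrt2)BU_\beta\le11BU_\beta$.

By Markov's inequality, each index drawn in step 3 has $\Psi>30BU_\beta$ with probability at most $1/e$. So, with probability at least $1-e^{-\Lambda}$, some candidate has $\Psi\le30BU_\beta$.

By (4), $\psi_z\le2B$ on $\mathcal B$, so nothing is clipped in step 4. Apply Lemma 2(a) to the $\Lambda$ noise variables of that step. With probability at least $1-e^{-\Lambda}$, every $\widehat\Psi_j$ has error at most

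$$
2B\cdot\frac{2\sqrt\Lambda}N\cdot\sqrt{5\Lambda}\le9BU_\beta .
$$

Hence $\Psi(x^{\rm out})\le(30+18)BU_\beta$. The total failure probability is at most $4e^{-\Lambda}\le\beta$. ∎

### C.3 Proof of Theorem 2

Evaluate all quantities at $x^{\rm out}\in\mathcal B$, and let $Q=Q_q(x^{\rm out})$. The $\lceil qn\rceil$ records with the smallest gradient norms satisfy $\ell_z=g_z\psi_z\le Q\psi_z$. Therefore $f_q\le Q\Psi/q\le2Q\Psi$.

We have $Q\le\bar G$. Proposition 1 and (4) also give $Q\le\kappa\operatorname{avg}g_z\le2\kappa L\Psi$. So

$$
f_q\le\min\{2\bar G\Psi,\ 4\kappa L\Psi^2\}.
$$

Now apply Proposition 2, whose event does not depend on $(q,s,t)$.

For the first special case, take $q=1$ and $s=t=\tau_1(x^{\rm out})$. For the second, take $s=t=n$ and use (3). ∎

### C.4 Proof of Theorem 3

The function $\ell_z^C$ is convex and $C$-Lipschitz, and $0\le\ell_z^C\le\ell_z$. Its conjugate is $\ell_z^*$ restricted to the ball of radius $C$. This conjugate is $1/L$-strongly convex, so $\ell_z^C$ is $L$-smooth.

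Thus $F$ is convex and $L$-smooth, with $\min_{\mathcal B}F=0$. The gradient estimates are unbiased, with $\varsigma=CU\sqrt{2R}$. Lemma 3 gives

$$
\mathbb EF(x^{\rm out})\le c_{\rm A}\big(\kappa LB^2U^2+\sqrt2\,CBU\big)\le3c_{\rm A}CBU .
$$

By Markov's inequality, with probability at least $0.9$,

$$
F(x^{\rm out})\le30c_{\rm A}CBU=\frac{C^2}{2\kappa L}.\tag{5}
$$

Let $x=x^{\rm out}$ be regular, and put $w_z=1\wedge(C/g_z(x))$. For every $v$, nonnegativity and convexity give

$$
\ell_z(v)\ge w_z\ell_z(v)\ge w_z\ell_z(x)-C\|x-v\|.
$$

Hence $\ell_z^C(x)\ge w_z\ell_z(x)\ge g_z(g_z\wedge C)/(2L)$.

Suppose $Q=Q_q(x)>C$. Then $g_z\wedge C\ge(C/Q)(g_z\wedge Q)$. Proposition 1 gives $F(x)\ge CQ/(2\kappa L)$, which contradicts (5).

So $Q\le C$. At least $qn$ records then have $w_z=1$, and for these records $\ell_z(x)=\ell_z^C(x)$. It follows that $f_q(x)\le2F(x)\le(60c_{\rm A})^2\kappa LB^2U^2$. ∎

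## D Lower Bound Analysis

The hard instance has two types of informative records. Type 1 carries the loss. Type 2 is rarer and has larger gradients, which raises the mean squared gradient norm and keeps $\tau_q$ small.

### D.1 Construction

Let $A=450$, $c_0=1/(1000A)$, $c_1=c_0/(6A)$ and $\varepsilon=\sqrt\rho$. The constant $c$ is chosen last and is sufficiently small. Put

$$
a_1=\frac3{2\omega},\qquad a_2=\frac1{4t},\qquad k_i=\left\lceil\Big(\frac{a_i}{c_0U}\Big)^2\right\rceil,\qquad b_i=\left\lfloor\frac d{2k_i}\right\rfloor,\qquad \nu_i=\frac{na_i}{k_i}\qquad(i=1,2).
$$

By (3) and $t\le1/U$, we have $U/4\le a_2\le a_1$ and $a_1+a_2\le1$. In particular, $k_i\le2(a_i/(c_0U))^2$. Using $N\le c\,\omega d$ and $n\ge N$, we get

$$
k_i\le\frac{9c^2d}{2c_0^2}\le\frac d2,\qquad \frac d4\le k_ib_i\le\frac d2,\qquad \nu_i\ge\frac{c_0^2\,\omega d}{3N}\ge\frac{c_0^2}{3c}.\tag{6}
$$

Also $\omega\le2t\le2N/\sqrt d\le2c\,\omega\sqrt d$, so $d\ge1/(4c^2)$.

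**Records.** Choose disjoint blocks of coordinates $J_{ij}$, for $i=1,2$ and $j\le k_i$, with $|J_{ij}|=b_i$. On these coordinates, draw the $\theta_l$ independently and uniformly from $[-A,A]$. Let $\lambda=B/(A\sqrt d)$ and $x_*=\lambda\theta$, padded with zeros. Then $x_*\in\mathcal B$.

Given $\theta$, the $n$ records are independent. With probability $1-a_1-a_2$, a record is null and has zero loss. With probability $a_i$, it is $z=(i,j,y)$, where $j$ is uniform and $y_l=\theta_l+\zeta_l$ for $l\in J_{ij}$. The $\zeta_l$ are independent, with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$.

**Losses.** Let $C_1=c_1\kappa LBU$. Let $C_2=c_1tLBU$ if $(1-q)t>1/2$, and let $C_2=0$ otherwise. For $z=(i,j,y)$, define

$$
\mathcal K_z=\{x:|x_l-\lambda y_l|\le\lambda\ \text{ for all }l\in J_{ij}\},\qquad
\ell_z(x)=\int_0^{\operatorname{dist}(x,\mathcal K_z)}(Lv\wedge C_i)\,dv .
$$

This loss is the Moreau envelope of $C_i\operatorname{dist}(\cdot,\mathcal K_z)$. It is therefore convex and $L$-smooth, with

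$$
g_z(x)=L\operatorname{dist}(x,\mathcal K_z)\wedge C_i\le LB .
$$

Since $x_*\in\mathcal K_z$ for every record, Assumptions 1–4 hold.

### D.2 Information in the Transcript

**Lemma 7.** *Under either privacy condition of Theorem 4, $I(\theta;\Pi)\le d/3000$.*

*Proof.* Fix $\theta$ in Steps 1–3.

*Step 1: scores.* Let $S(z)$ be the gradient in $\theta$ of the log-density of a record. It vanishes for null records. For $z=(i,j,y)$, it is supported on $J_{ij}$ and has entries $\pi\tan(\pi\zeta_l/2)$. These entries are independent, with mean zero and variance $\pi^2$. So, for any fixed vector $e$,

$$
\mathbb E[\langle e,S(z)\rangle^2\mid\text{type }i]\le\frac{\pi^2\|e\|^2}{k_i},\qquad
\mathbb E\|S(z)\|^2=\pi^2\sum_ia_ib_i\le4\pi^2c_0^2U^2td.\tag{7}
$$

The last bound uses $a_i/k_i\le c_0^2U^2/a_i\le4tc_0^2U^2$.

*Step 2: separating the clients.* Put $S_p=\sum_{z\in D_p}S(z)$, $E_p=\mathbb E[S_p\mid\Pi]$ and $I_p=\mathbb E\|E_p\|^2<\infty$.

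Initially, the pairs consisting of $D_p$ and the coins of client $p$ are independent. Given the past, each message is a function of one such pair or of the server's coins. Conditioning on a function of one factor preserves a product law. By induction, the $D_p$ are independent given $\Pi$.

Thus $\mathbb E\langle E_p,E_{p'}\rangle=\mathbb E\langle S_p,S_{p'}\rangle=0$ for $p\ne p'$, and

$$
\mathbb E\Big\|\sum_pE_p\Big\|^2=\sum_pI_p .
$$

*Step 3: one client.* We have $I_p=\sum_{z\in D_p}\mathbb E\langle E_p,S(z)\rangle$. Fix one of the $m$ positions in this sum. Let $\mu$ be the law of $\Pi$, and let $\mu_z$ be its law given that this record equals $z$. Since $\mathbb ES(z)=0$, the corresponding term is

$$
T=\mathbb E_z\int\langle E_p,S(z)\rangle\,d(\mu_z-\mu).
$$

Conditioning on the type, and using Jensen's inequality and (7), gives

$$
H:=\mathbb E_z\|\langle E_p,S(z)\rangle\|_{L^2(\mu)}\le\sum_ia_i\pi\sqrt{I_p/k_i}\le2\pi c_0U\sqrt{I_p}.
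$$

Under zCDP, joint convexity of the $\chi^2$ divergence gives $\chi^2(\mu_z\|\mu)\le e^{2\rho}-1\le9\varepsilon^2$. By Cauchy–Schwarz, $T\le3\varepsilon H$.

Under $(\varepsilon,\delta)$-DP, define the measure

$$
W_z=(\mu_z-e^\varepsilon\mu)_++(e^{-\varepsilon}\mu-\mu_z)_+ .
$$

Averaging the DP inequalities shows that $W_z$ has mass at most $2\delta$. Moreover, $W_z\le\mu_z+\mu$ and $|\mu_z-\mu|\le2\varepsilon\mu+W_z$. Since $\mathbb E_z\mu_z=\mu$, Cauchy–Schwarz gives

$$
T\le2\varepsilon H+\sqrt{2I_p}\,\sqrt{2\delta\,\mathbb E\|S(z)\|^2}.
$$

We have $td\le N\sqrt d\le N^2\le n^2\varepsilon^2$, so $\delta td\le\varepsilon^2$. By (7), the last term is at most $4\pi c_0\varepsilon U\sqrt{I_p}$.

Under either privacy condition, $T\le8\pi c_0\varepsilon U\sqrt{I_p}$. Summing over the $m$ positions gives $I_p\le(8\pi c_0m\varepsilon U)^2$. Hence $\sum_pI_p\le64\pi^2c_0^2d$.

*Step 4: mutual information.* Let $\mathbb P_0$ be the law of the dataset when every $y_l$ is instead uniform on $[-A-1,A+1]$. The density $p_\theta(D)$ with respect to $\mathbb P_0$ is $C^1$ in $\theta$, and both it and its gradient are bounded.

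The transcript has density $h_\Pi(\theta)=\mathbb E_0[p_\theta(D)\mid\Pi]$ with respect to its law under $\mathbb P_0$. Differentiating under the expectation gives $\nabla h_\Pi=h_\Pi\sum_pE_p$. Apply Lemma 4 to $h_\Pi$ and integrate over $\Pi$ under $\mathbb P_0$:

$$
I(\theta;\Pi)\le\frac{A^2}2\,\mathbb E\Big\|\sum_pE_p\Big\|^2\le32\pi^2A^2c_0^2d\le\frac d{3000}.\qquad∎
$$

### D.3 Proof of Theorem 4

*No computed point locates $\theta$.* Say that $x$ *finds* coordinate $l$ if $|x_l/\lambda-\theta_l|<3$. Call $x$ *close* if, for some $i$, it finds at least $k_ib_i/20$ of the coordinates of type $i$.

A point independent of $\theta$ finds each coordinate independently, with probability at most $3/A$. By the Chernoff bound and (6), it is close with probability at most

$$
\sum_i(60e/A)^{k_ib_i/20}\le2e^{-d/80}.
$$

So, if $\theta$ and $\Pi$ were independent, some $x_r$ would be close with probability at most $2Re^{-d/80}\le e^{-d/200}$. The last inequality holds because $d\ge1/(4c^2)$ is large. By Lemmas 5 and 7, the true probability is at most $1/15+140/d$.

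*The blocks are evenly populated.* Let $n_{ij}$ be the number of records with labels $(i,j)$. Then $\mathbb E|n_{ij}-\nu_i|\le\sqrt{\nu_i}$. By Markov's inequality,

$$
\sum_j|n_{ij}-\nu_i|\le\frac{a_in}{10}\qquad(i=1,2)\tag{8}
$$

fails with probability at most $\sum_i10/\sqrt{\nu_i}$.

By (6) and $d\ge1/(4c^2)$, these failure probabilities total at most $0.1$ when $c$ is small. It remains to show that, under (8), every point $x$ that is not close satisfies both conclusions.

*Most informative records have a large loss.* Fewer than $k_i/10$ blocks of type $i$ have more than half of their coordinates found. By (8), the other blocks contain at least $\frac34a_in$ records. Call these records *far*.

A coordinate that is not found satisfies $|x_l-\lambda y_l|\ge2\lambda$. So a far record of type $i$ has

$$
\operatorname{dist}(x,\mathcal K_z)\ge\lambda\sqrt{b_i/2}\ge\frac B{A\sqrt{8k_i}}\ge\frac{c_0BU}{4Aa_i}=:\varrho_i .
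$$

Since $\kappa\le\omega$, the choice of $c_1$ gives $C_i\le L\varrho_i$ for both types. Hence every far record of type $i$ has $g_z(x)=C_i$ and $\ell_z(x)\ge C_i\varrho_i/2$.

*The trimmed loss.* A subset of at least $qn$ records omits at most $(1-q)n\le n/\omega=\frac23a_1n$ records. It therefore contains at least $a_1n/12$ far records of type 1. So

$$
f_q(x)\ge\frac{a_1C_1\varrho_1}{24}=\frac{c_0c_1}{96A}\,\kappa LB^2U^2 .
$$

*The ratios.* Let $V=\operatorname{avg}g_z(x)^2$. First suppose $(1-q)t\le1/2$. All gradient norms are at most $C_1$, and $V\ge\frac34a_1C_1^2=9C_1^2/(16s)$. Hence $\tau_q(x)\le\tau_1(x)\le2s$.

Now suppose $(1-q)t>1/2$. All gradient norms are at most $C_2$, because $\kappa\le t$. Also $V\ge\frac34a_2C_2^2=3C_2^2/(16t)$, so $\tau_1(x)\le6t$.

By (8), there are at most $1.1\,a_2n<(1-q)n$ records of type 2. Hence $Q_q(x)\le C_1$, and

$$
\tau_q(x)\le\frac{16t}3\cdot\frac{C_1^2}{C_2^2}=\frac{16\kappa^2}{3t}\le6s .\qquad∎
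$$

### D.4 Proof of Corollary 1

The upper bound is Theorem 2 with $\beta=1/2$, for which $U_\beta\le4U$.

For the lower bound, take $s=t=1/U$, so that $\kappa=U^{-1}\wedge(1-q)^{-1}$. In the first case of (2), $c\,\omega d=2cN\sqrt d\ge N$. In the second case, $c\,\omega d=cd/(1-q)\ge N$. Theorem 4 therefore applies to the output. By averaging, its lower bound holds with probability at least $0.9$ on some fixed dataset. ∎

### D.5 Proof of Proposition 3

(a) Let $\gamma=e^{-n\varepsilon/(8\omega d)}$ and $C=2\gamma LB$. Let $k(x)$ be the number of records with $g_z(x)>C$. Sample $x\in\mathcal B$ with density proportional to $e^{-\varepsilon k(x)/2}$. This is the exponential mechanism of McSherry & Talwar (2007), so it is $(\varepsilon,0)$-DP.

The ball with center $(1-\gamma)x_*$ and radius $\gamma B$ lies in $\mathcal B$. Its points are within $2\gamma B$ of $x_*$, so $k=0$ on it. Hence

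$$
\mathbb P\big[k(x)>n/(2\omega)\big]\le\gamma^{-d}e^{-n\varepsilon/(4\omega)}=e^{-n\varepsilon/(8\omega)} .
$$

Suppose that $k(x)\le n/(2\omega)$ and that $x$ is regular. Put $Q=Q_q(x)$ and $Y=\operatorname{avg}(g_z\wedge Q)^2$. Proposition 1 gives

$$
Y\le C^2+\frac{Q^2}{2\omega}\le C^2+\frac Y2,
$$

so $Y\le2C^2$. Since $\ell_z\le2Bg_z$ on $\mathcal B$, we obtain $f_q(x)\le4B\sqrt Y\le12\gamma LB^2$.

(b) Let $Z(D)$ be the set of $x\in\mathcal B$ at which fewer than $n/(2t)$ gradients are nonzero. At a minimizer, no gradient is nonzero. At any other point of $\mathcal B$, the bound $\tau_1\le t$ forces at least $n/t$ gradients to be nonzero.

So $Z(D)$ is the set of minimizers in $\mathcal B$, and replacing fewer than $n/(2t)$ records does not change it. Release $Z(D)$ by Lemma 6 and return any of its points. ∎
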